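\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

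\begin{document}

\title{Drift Estimation from Short Time Windows for Multi-dimensional Fractional Ornstein--Uhlenbeck Processes:\\ the Exact Minimax Risk and the Barrier $H=\frac14$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares estimator of the drift of the complex fractional Ornstein--Uhlenbeck process is known to be undefined when $H\le\frac14$. We show that this reflects an obstruction to every estimator that relies only on the law of short pieces of the path, and we measure the obstruction exactly. For any dimension and any $H\in(0,\frac12)$, we find the local asymptotic minimax risk for the drift matrix when the model is assumed only on time windows of length $\Delta$. As $\Delta\to0$, the risk grows like $\Delta^{4H-1}$ for $H<\frac14$ and like $\log(1/\Delta)$ for $H=\frac14$, with explicit constants, unless the parameter is determined to first order by the invariant law. For $H>\frac14$ the risk has a finite limit, which is attained by a computable least squares estimator with an explicit counterterm. For nonlinear equations with $H\le\frac14$, we prove that the mean of a square-integrable additive functional depends on the drift only through the invariant law.
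\end{abstract}

\noindent\textbf{AMS classification:} 60G15; 60G22; 62M09; 62C20

\section{Introduction and main results}

Least squares methods for multi-dimensional equations driven by fractional Brownian motion (fBm) typically require a Hurst parameter $H>\frac14$ (see \cite{hnzb}, \cite{aacz}, \cite{aps}). The real Ornstein--Uhlenbeck process has no such restriction (see \cite{hnza}). This paper determines the statistical meaning of the threshold.

The basic example is the complex Ornstein--Uhlenbeck process
\begin{equation}\label{cp}
\mathrm{d}Z_t=-\gamma Z_t\dif t+\mathrm{d}\zeta_t,\qquad \gamma=\lambda-\mi\omega,\quad\lambda>0,
\end{equation}
where $\zeta=(B^1+\mi B^2)/\sqrt2$ is a complex fBm. For $H=\frac12$ it is the model of the Chandler wobble in \cite{aks}. The estimator
\[
\hat\gamma_T=-\int_0^T\bar Z_t\dif Z_t\Big/\int_0^T|Z_t|^2\dif t,
\]
with a divergence integral in the numerator, is consistent and asymptotically normal for $H\in[\frac12,\frac34)$ by \cite{chw}; see \cite{ccl} for finer Gaussian approximations. \cite{aacz} extended this to $H\in(\frac14,\frac12)$ and identified two difficulties. The divergence integral involves the unknown $\gamma$, and for $H\le\frac14$ it does not exist.

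One would like to know whether a different construction can cross $H=\frac14$. Likelihood methods have no such threshold (see \cite{bk} and \cite{ct} in dimension one), but they filter the whole past and use the covariance of the noise at every lag. Least squares is \emph{local}: it adds up contributions from short pieces of the path. We therefore ask how well \emph{any} estimator can do if it relies on the model only over windows of length $\Delta$.

Throughout, $H\in(0,\frac12)$ and
\[
\alpha=1-2H,\qquad\kappa=H\Gamma(2H),\qquad c_H=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}.
\]
Let $\Alg$ be an algebra of real $d\times d$ matrices that contains the identity and is closed under transposition. It carries the inner product $\ip{U,V}=\tr(UV^\top)$. Let $\Alg_+$ consist of its elements whose eigenvalues have positive real part. For $M\in\Alg_+$, consider the stationary solution of
\begin{equation}\label{ou}
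\mathrm{d}Y_t=-MY_t\dif t+\mathrm{d}B_t,
\end{equation}
where $B$ is a $d$-dimensional fBm. The choice $\Alg=\R^{d\times d}$ leaves the whole drift matrix unknown. The choice $\Alg=\C$, acting on $\R^2$, gives \eqref{cp} with $Y=\sqrt2Z$ and $M=\gamma$. As in \cite{ckm},
\begin{equation}\label{spec}
R_M(\tau):=\E_M[Y_\tau Y_0^\top]=\int e^{\mi\xi\tau}F_M(\xi)\dif\xi,\qquad F_M=c_H|\xi|^{\alpha}G_MG_M^*,\qquad G_M=(M+\mi\xi)^{-1}.
\end{equation}

Fix $M\in\Alg_+$ and a nonzero linear form $\ell$ on $\Alg$, the parameter of interest. Let $\mathfrak M(\Delta,\delta)$ be the set of pairs $(N,F')$ such that $N\in\Alg_+$, $|N-M|\le\delta$, and $F'$ is the spectral density of a centered stationary Gaussian process in $\R^d$ with
\[
(1-\delta)F_M\le F'\le(1+\delta)F_M,\qquad\int e^{\mi\xi\tau}F'(\xi)\dif\xi=R_N(\tau)\quad\text{for }|\tau|\le\Delta.
\]
On every window of length $\Delta$, such a process has exactly the law of the solution of \eqref{ou} with drift $N$. The local asymptotic minimax risk is
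\[
\cR_\Delta(\ell)=\lim_{\delta\downarrow0}\liminf_{T\to\infty}\ \inf_{\hat\ell_T}\ \sup_{(N,F')\in\mathfrak M(\Delta,\delta)}T\,\E_{F'}\big|\hat\ell_T-\ell(N)\big|^2,
\]
where $\hat\ell_T$ ranges over all measurable functions of the path on $[0,T+\Delta]$.

One can instead trust \eqref{ou} at all lags and restrict the estimator. Put
\[
\cV_\Delta(\ell)=\inf_\varphi\ \liminf_{T\to\infty}\frac1T\Var_M\Big(\int_0^T\varphi(Y_{t+\cdot})\dif t\Big).
\]
Here $\varphi$ ranges over all Borel functions on $C([0,\Delta];\R^d)$ such that $\E_M\varphi^2<\infty$ and $N\mapsto\E_N\varphi$ has derivative $\ell$ at $M$. These are the possible influence functions of moment estimators, estimating equations and composite likelihoods with memory $\Delta$.

The answer is expressed through the stationary covariance and the mean area velocity,
\[
\Sigma(M)=R_M(0),\qquad L(M)=\lim_{\tau\to0}\frac{R_M(\tau)-R_M(-\tau)}{2\tau},\qquad\Psi=\Sigma+L.
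\]
The matrix $\Sigma$ is symmetric and $L$ is antisymmetric. By Proposition~\ref{coord} below, the derivative $D\Psi(M)$ is an automorphism of the vector space $\Alg$. Hence there is a unique $U\in\Alg$ with
\begin{equation}\label{SA}
\ell(V)=\ip{U,D\Psi(M)V},\qquad U=S+A,\quad S^\top=S,\quad A^\top=-A.
\end{equation}
Thus $A=0$ exactly when $\ell$ is determined to first order by the invariant law. With $\mathrm B$ the beta function, set
\[
\rho_H(\Delta)=\begin{cases}
\dfrac{2\,\Gamma(2H+1)^2\sin^2(\pi H)\,\Gamma(1-4H)}{\mathrm B(\frac12,1-2H)}\ \Delta^{4H-1},&H<\frac14,\\[3mm]
\frac14\log(1/\Delta),&H=\frac14.
\end{cases}
\]

\begin{theorem}\label{main}
For every $\Delta>0$ we have $\cR_\Delta(\ell)=\cV_\Delta(\ell)<\infty$. Moreover:
\begin{enumerate}
\item[(i)] If $H\le\frac14$, then
\[
\lim_{\Delta\to0}\frac{\cR_\Delta(\ell)}{\rho_H(\Delta)}=|A|^2.
\]
\item[(ii)] If $H>\frac14$, or if $A=0$, then
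\[
\lim_{\Delta\to0}\cR_\Delta(\ell)=\sigma^2(\ell):=4\pi\int\tr\Big[\big((S-\mi\xi A)F_M(\xi)\big)^2\Big]\dif\xi<\infty.
\]
\item[(iii)] As $\Delta\to\infty$, $\cR_\Delta(\ell)$ decreases to a limit that does not depend on $H$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{complex}
Consider \eqref{cp} with $H\le\frac14$, and put $s=\kappa\lambda^{-1}\RE\gamma^{1-2H}$ and $\beta=\kappa\alpha\bar\gamma^{-2H}$. Then $s>|\beta|$ and, as $\Delta\to0$,
\[
\frac{\cR_\Delta(\omega)}{\rho_H(\Delta)}\to\frac12\Big(\frac{s-\RE\beta}{s^2-|\beta|^2}\Big)^2,\qquad
\frac{\cR_\Delta(\lambda)}{\rho_H(\Delta)}\to\frac12\Big(\frac{\IM\beta}{s^2-|\beta|^2}\Big)^2.
\]
The risk for the frequency always diverges. The risk for the damping diverges if and only if $\omega\neq0$.
\end{corollary}

Explicit statistics reach these bounds. Let $w$ be a smooth even probability density supported in $(-1,1)$, let $w_\Delta(\tau)=w(\tau/\Delta)/\Delta$, and define
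\[
\hat\Sigma_T=\frac1T\int_0^TY_tY_t^\top\dif t,\qquad
\Lambda^\Delta_T=-\int_0^T\!\!\int_0^\Delta w_\Delta'(\tau)\big(Y_{t+\tau}Y_t^\top-Y_tY_{t+\tau}^\top\big)\dif\tau\dif t.
\]
The second statistic is a smoothed L\'evy area. The mean $\Psi_\Delta(N)=\E_N[\hat\Sigma_T+\Lambda_T^\Delta/T]$ does not depend on $T$.

\begin{theorem}\label{est}
Let $Y$ be the stationary solution of \eqref{ou}, and let $K\subset\Alg_+$ be a compact set with $M$ in its interior.
\begin{enumerate}
\item[(i)] Let $H>\frac14$. The limit $\Lambda_T=\lim_n\Lambda_T^{2^{-n}}$ exists almost surely and in $L^2$, and has a continuous version. Let $\hat M_T$ minimize over $N\in K$ the contrast
\begin{equation}\label{contrast}
\frac1{2T}\int_0^T|NY_t|^2\dif t+\frac1T\ip{N,\Lambda_T}-\frac{H\Gamma(2H)}{2-2H}\tr\big(N^{2-2H}\big).
\end{equation}
Then $\hat M_T\to M$ almost surely, and $\sqrt T\,\ell(\hat M_T-M)$ converges in law to $\mathcal N(0,\sigma^2(\ell))$.
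\item[(ii)] Let $H\le\frac14$, and let $\hat M_T^\Delta$ minimize $|\Psi_\Delta(N)-\hat\Sigma_T-\Lambda_T^\Delta/T|$ over $N\in K$. For all small $\Delta$, we have $\hat M^\Delta_T\to M$ almost surely, and $\sqrt T\,\ell(\hat M^\Delta_T-M)$ converges in law to some $\mathcal N(0,\sigma_\Delta^2(\ell))$. If $A\ne0$, then $\sigma_\Delta^2(\ell)/\cR_\Delta(\ell)$ converges as $\Delta\to0$ to a number that depends only on $H$ and $w$. This number is $1$ if $H=\frac14$, and its infimum over $w$ is $1$ if $H<\frac14$.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to boundary terms, the first two terms of \eqref{contrast} are the part of the formal quantity $\frac1{2T}\int_0^T|\dot Y_t+NY_t|^2\dif t$ that depends on $N$. The third takes over the role of the trace term in the divergence integral, and does not involve the true drift. Evaluating that trace term at the estimate is also the idea behind the fixed-point estimator of \cite{marie}. By Theorem~\ref{main}(ii), no estimator that is valid for arbitrarily short windows improves on \eqref{contrast} in the minimax sense.
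\end{remark}

\begin{remark}
The closest earlier results concern the L\'evy area itself. Its usual approximations diverge for $H\le\frac14$ (see \cite{cq}, and \cite{hairer24} for the rescaled limit). \cite{cf} proved that fBm has no local square-integrable rough path lift in this range, and \cite{han} removed the moment assumption; see also \cite{xu}. These theorems exclude one functional. They leave open whether other local statistics could replace it, and they give no lower bound on a risk. Theorem~\ref{main} covers all estimators and gives the rate and the constant.
\end{remark}

The proof of Theorem~\ref{main} reduces the risk to an extremal problem for band-limited functions. Write $F=F_M$, and let $\dot F_V$ be the derivative of $F_M$ in the direction $V\in\Alg$. Let $\mathfrak H$ be the real Hilbert space of Hermitian matrix functions $P$ with $P(-\xi)=\overline{P(\xi)}$ and
\[
\|P\|^2=4\pi\int\tr(PFPF)\dif\xi<\infty.
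\]
Let $\cP_\Delta\subset\mathfrak H$ consist of the functions
\begin{equation}\label{symbol}
P(\xi)=\int_{[0,\Delta]}\big(e^{\mi\xi\tau}\nu(\mathrm d\tau)+e^{-\mi\xi\tau}\nu(\mathrm d\tau)^\top\big),
\end{equation}
where $\nu$ is a finite measure with values in $\R^{d\times d}$.

\begin{proposition}\label{dual}
Put $I_\Delta(V)=\sup\{(\int\tr(P\dot F_V)\dif\xi)^2:P\in\cP_\Delta,\ \|P\|=1\}$. Then $I_\Delta$ is a positive definite quadratic form on $\Alg$, and
\[
\cR_\Delta(\ell)=\cV_\Delta(\ell)=\max_{V\ne0}\frac{\ell(V)^2}{I_\Delta(V)}.
\]
\end{proposition}

This is in the spirit of the efficiency bounds under moment restrictions of \cite{hansen} and \cite{chamb}. The second ingredient is that $\Sigma$ and $L$ are global coordinates for the drift.

\begin{proposition}\label{coord}
The map $\Psi:\Alg_+\to\Alg$ is smooth and injective, its derivative is everywhere invertible, and
\begin{equation}\label{ident}
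M\Sigma(M)+L(M)=\kappa(M^\top)^\alpha.
\end{equation}
Moreover, $M$ is the unique minimizer on $\Alg_+$ of
\[
\mathcal C(N)=\tfrac12\ip{N\Sigma(M),N}+\ip{N,L(M)}-\tfrac{\kappa}{1+\alpha}\tr(N^{1+\alpha}).
\]
\end{proposition}

The obstruction is not confined to linear equations. Let $b:\R^d\to\R^d$ be Borel with at most linear growth, and consider
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t)\dif t+\mathrm dB_t,\qquad B_t=a_H\int_\R\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)\dif W_u,
\end{equation}
where $a_H$ is the normalizing constant. By a \emph{stationary solution} we mean a stationary process $X$ that solves \eqref{sde}, is adapted to a filtration in which $W$ is a two-sided Wiener process, and has $\E e^{\eps|X_0|^2}<\infty$ for some $\eps>0$. Solutions of \eqref{ou} are examples; see \cite{hairer05} for the construction of stationary solutions under dissipativity.

As a reference process we take $X^v=\sqrt v\,\eta+B$, with $\eta$ a standard normal vector independent of $B$. A \emph{square-integrable additive functional} is a family of Borel functions $\Phi_t$ on $C([0,t];\R^d)$ such that, for all $s,t,v>0$,
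\[
\Phi_t(X^v)\in L^2,\qquad\Phi_{s+t}(X^v)=\Phi_s(X^v)+\Phi_t(X^v_{s+\cdot})\quad\text{a.s.}
\]

\begin{theorem}\label{nonlin}
Let $H\le\frac14$.
\begin{enumerate}
\item[(i)] Fix $v>0$ and a compact interval $J\subset[0,\infty)$. Let $\mathcal L_\Delta$ be the closed linear span of all square-integrable functions of $X^v|_I$, over intervals $I\subset J$ of length at most $\Delta$. Then $\bigcap_{\Delta>0}\mathcal L_\Delta$ is the closed linear span of the variables $g(X^v_t)$, with $t\in J$ and $g$ a polynomial.
\item[(ii)] Let $X$ and $X'$ be stationary solutions of \eqref{sde} with drifts $b$ and $b'$, and suppose that $X_0$ and $X_0'$ have the same law. Then $\E\Phi_t(X)=\E\Phi_t(X')$ for every square-integrable additive functional $\Phi$ and every $t>0$, and both sides are finite.
\end{enumerate}
\end{theorem}

\begin{remark}
In \eqref{cp}, the frequencies $\omega$ and $-\omega$ give the same invariant law. So for $H\le\frac14$, no ergodic average of such a functional reveals even the direction of rotation. The same holds for any planar stationary solution with a rotation-invariant marginal law, compared with its mirror image. For $H>\frac14$ the L\'evy area does reveal the sign of $\omega$. Unlike the theorem of \cite{han}, Theorem~\ref{nonlin} assumes second moments. It is also qualitative: we obtain the rate $\rho_H$ only for linear drifts.
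\end{remark}

Section~\ref{s2} proves Proposition~\ref{coord} and studies quadratic statistics. Section~\ref{s3} proves Proposition~\ref{dual}. Theorems~\ref{main} and~\ref{est} and Corollary~\ref{complex} are proved in Section~\ref{s4}, and Theorem~\ref{nonlin} in Section~\ref{s5}. Three inequalities for band-limited functions are collected in the Appendix.

We write $|\cdot|$ for the Frobenius norm and $\hat u(x)=\int e^{-\mi x\tau}u(\tau)\dif\tau$. Imaginary parts of matrices are taken entrywise, and matrix powers use the principal branch. Minimizers are chosen measurably. Constants $C$ may differ between occurrences.

\section{The spectral density and quadratic statistics}\label{s2}

Let $f(\xi)=|\xi|^\alpha(1+|\xi|)^{-2}$, so that $f\le(1+|\xi|)^{-1-2H}$. The singular values of $G_M$ are comparable to $(1+|\xi|)^{-1}$, and its derivative in the direction $V$ is $-G_MVG_M$. Hence, locally uniformly in $M$,
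\begin{equation}\label{bounds}
C^{-1}fI\le F_M\le CfI,\qquad|D_M^jF_M|\le\frac{C_jf}{(1+|\xi|)^{j}},\qquad F_M=c_H|\xi|^{-1-2H}\big(I+O(|\xi|^{-1})\big),
\end{equation}
the last as $|\xi|\to\infty$. In particular $\xi\IM F_M$ and $\xi\dot F_V$ are integrable. Since $F_M(-\xi)=\overline{F_M(\xi)}$, we get
\begin{equation}\label{SL}
\Sigma=\int F\dif\xi,\qquad L=-\int\xi\IM F\dif\xi=\mathrm{p.v.}\!\int\mi\xi F\dif\xi,\qquad\dot\Sigma=\int\dot F_V\dif\xi,\qquad\dot L=\int\mi\xi\dot F_V\dif\xi.
\end{equation}
Here principal values are taken at infinity, and dots denote derivatives in the direction $V$. As $F_M$ takes values in $\Alg+\mi\Alg$, the map $\Psi$ is smooth with values in $\Alg$.

We will use the following fact: if $N_1,N_2$ have their spectra in the open right half-plane, then $N_1V+VN_2=0$ implies $V=0$.

\medskip\noindent\textbf{Proof of Proposition~\ref{coord}:}
For $\RE z>0$ one has $\int_0^\infty2z\xi^\alpha(z^2+\xi^2)^{-1}\dif\xi=\pi z^\alpha/\sin(\pi H)$. The holomorphic functional calculus gives
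\begin{equation}\label{power}
c_H\,\mathrm{p.v.}\!\int|\xi|^\alpha G_M\dif\xi=\kappa M^\alpha.
\end{equation}
Integrating $(M+\mi\xi)F=c_H|\xi|^\alpha G_M^*$ now yields \eqref{ident}.

Next we compare $\mathcal C$ with a weighted form of Whittle's contrast. Let $Q=(N+\mi\xi)G_M=I+O(|\xi|^{-1})$ and
\[
\mathcal D(N)=\frac{c_H}2\int|\xi|^\alpha\big[\tr(QQ^*)-\log\det(QQ^*)-d\big]\dif\xi.
\]
The bracket is nonnegative. Its derivative with respect to $N$ in the direction $V$ is $2\RE\tr(V(G_MQ^*-G_N))$. Both are $O(\xi^{-2})$, locally uniformly in $N$, so we may differentiate under the integral. Since $c_H|\xi|^\alpha G_MQ^*=F(N^\top-\mi\xi)$, formulas \eqref{SL} and \eqref{power} give
\[
D\mathcal D(N)V=\ip{V,N\Sigma+L-\kappa(N^\top)^\alpha}=D\mathcal C(N)V.
\]
The set $\Alg_+$ is star-shaped about $I$. Therefore $\mathcal C(N)-\mathcal C(M)=\mathcal D(N)\ge0$.

If equality holds, then $Q$ is unitary for every $\xi$. This means $N-N^\top=M-M^\top$ and $N^\top N=M^\top M$. So $V=N-M$ is symmetric and $N^\top V+VM=0$, whence $V=0$. Thus $M$ is the unique minimizer. Since $\mathcal C$ depends on $M$ only through $\Psi(M)$, the map $\Psi$ is injective.

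Finally, put $E_V=VG_M+(VG_M)^*$, so that
\begin{equation}\label{Fdot}
\dot F_V=-c_H|\xi|^\alpha G_ME_VG_M^*.
\end{equation}
By \eqref{SL},
\[
\ip{M\dot\Sigma+\dot L,V}=-c_H\int|\xi|^\alpha\tr\big(E_V(VG_M)^*\big)\dif\xi=-\frac{c_H}2\int|\xi|^\alpha|E_V|^2\dif\xi.
\]
If $D\Psi(M)V=0$, then $E_V\equiv0$, that is, $(M^\top-\mi\xi)V+V^\top(M+\mi\xi)\equiv0$. Again $V$ is symmetric and $M^\top V+VM=0$, so $V=0$. \hfill$\Box$

\subsection{Quadratic statistics and moment estimators}

A \emph{quadratic statistic of memory $\Delta$} is a function $\varphi(y)=2\int_{[0,\Delta]}y_0^\top\nu(\mathrm d\tau)y_\tau$, with $\nu$ as in \eqref{symbol}. Its \emph{kernel} is
\[
k(\xi,\xi')=\int\big(e^{\mi\xi'\tau}\nu(\mathrm d\tau)+e^{-\mi\xi\tau}\nu(\mathrm d\tau)^\top\big),
\]
and its \emph{symbol} is $P(\xi)=k(\xi,\xi)\in\cP_\Delta$. For a centered stationary Gaussian process with spectral density $F'$, we have $\E_{F'}\varphi=\int\tr(PF')\dif\xi$, and Wick's formula gives
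\begin{equation}\label{var}
\Var_{F'}\int_0^T\varphi(Y_{t+\cdot})\dif t=2\iint\Big|\int_0^Te^{\mi t(\xi'-\xi)}\dif t\Big|^2\tr\big(kF'(\xi')k^*F'(\xi)\big)\dif\xi\dif\xi'.
\end{equation}

\begin{lemma}\label{clt}
Under \eqref{ou}, the variable $T^{-1/2}\int_0^T(\varphi(Y_{t+\cdot})-\E_M\varphi)\dif t$ converges in law to $\mathcal N(0,\|P\|^2)$, and its variance converges to $\|P\|^2$.
\end{lemma}
\begin{proof}
Put $\xi'=\xi+x$ in \eqref{var}. The integral of the trace over $\xi$ is bounded and continuous in $x$, and $T^{-1}|\int_0^Te^{\mi tx}\dif t|^2$ is an approximate identity of mass $2\pi$. This gives the variance.

The time integral is a quadratic form on $L^2([0,T+\Delta];\R^d)$ whose norm is bounded in $T$. The covariance operator of $Y$ on this space has norm at most $2\pi\sup|F|$. So the centered integral has the law of $\sum_j\mu_j(\eta_j^2-1)$, with independent standard normal $\eta_j$, $\sup_j|\mu_j|\le C$ and $\sum_j\mu_j^2=O(T)$. Lyapunov's theorem applies.
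\end{proof}

\begin{lemma}\label{moment}
Let $q$ be an $\Alg$-valued function whose coordinates are quadratic statistics of memory $\Delta$. Put $m(N)=\E_Nq$ and $\bar q_T=T^{-1}\int_0^Tq(Y_{t+\cdot})\dif t$. Suppose that $m$ is injective on a compact neighbourhood $K\subset\Alg_+$ of $M$, and that $Dm(M)$ is invertible. Let $\hat N_T$ minimize $|m(N)-\bar q_T|$ over $K$, and let $P$ be the symbol of $\ell(Dm(M)^{-1}q)$.

Under \eqref{ou}, $\hat N_T\to M$ almost surely and $\sqrt T\,\ell(\hat N_T-M)$ converges in law to $\mathcal N(0,\|P\|^2)$. Moreover, $\cR_\Delta(\ell)\le\|P\|^2$ and $\cV_\Delta(\ell)\le\|P\|^2$.
\end{lemma}
\begin{proof}
The map $m$ is smooth by \eqref{bounds}. For all $N$ near $M$,
\begin{equation}\label{lin}
\big|\hat N_T-N-Dm(N)^{-1}(\bar q_T-m(N))\big|\le C|\bar q_T-m(N)|^2.
\end{equation}
This follows from the inverse function theorem when $|\bar q_T-m(N)|$ is small, and from the boundedness of $K$ otherwise. A stationary Gaussian process with a spectral density is ergodic. Together with Lemma~\ref{clt}, this gives the two limit statements and the bound on $\cV_\Delta$.

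If $(N,F')\in\mathfrak M(\Delta,\delta)$, then $\E_{F'}\bar q_T=m(N)$. By \eqref{var}, variances of averaged quadratic statistics are at most $(1+\delta)^2$ times their values under $F$. Hypercontractivity gives $\E_{F'}|\bar q_T-m(N)|^4\le CT^{-2}$. So, by \eqref{lin}, the maximal risk of $\ell(\hat N_T)$ multiplied by $T$ is at most $\|P\|^2+O(\delta)+o(1)$.
\end{proof}

\section{The least favourable Gaussian processes}\label{s3}

For the lower bound we perturb the drift, and then alter the covariance at lags larger than $\Delta$ so as to hide the perturbation as well as possible. We first bound the Fisher information of a spectral perturbation. Lemma~\ref{chris} provides functions $\theta_T$, $T\ge1$, that are uniformly bounded and satisfy $\limsup_{T\to\infty}\theta_T(\xi)\le1$ for $\xi\ne0$.

\begin{lemma}\label{fisher}
Let $D$ be Hermitian, with $D(-\xi)=\overline{D(\xi)}$ and $|D|\le Cf$. For distinct $t_1,\dots,t_n\in[0,T]$, let $\mathsf C_D$ be the matrix with blocks $\int e^{\mi\xi(t_j-t_k)}D\dif\xi$. Then
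\[
\frac12\tr\big[(\mathsf C_F^{-1}\mathsf C_D)^2\big]\le J_T(D):=\frac T{4\pi}\int\theta_T\,\big|F^{-1/2}DF^{-1/2}\big|^2\dif\xi.
\]
\end{lemma}
\begin{proof}
To $(a_1,\dots,a_n)\in(\R^d)^n$ associate the function $F^{1/2}\sum_ka_ke^{-\mi\xi t_k}$. A basis that is orthonormal for $\mathsf C_F$ gives orthonormal functions $g_j$ in $L^2(\R;\C^d)$. With $E=F^{-1/2}DF^{-1/2}$, Bessel's inequality yields
\[
\tr\big[(\mathsf C_F^{-1}\mathsf C_D)^2\big]=\sum_{j,k}\Big|\int g_j^*Eg_k\dif\xi\Big|^2\le\int\tr\Big(E^2\sum_kg_kg_k^*\Big)\dif\xi.
\]
Lemma~\ref{chris} gives $|\sum_kz_kg_k(\xi)|^2\le\frac T{2\pi}\theta_T(\xi)\sum_k|z_k|^2$ for all complex $z_k$. Hence $\sum_kg_kg_k^*\le\frac T{2\pi}\theta_TI$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{dual}:}
By \eqref{bounds}, the function $P_V^\infty=(4\pi)^{-1}F^{-1}\dot F_VF^{-1}$ belongs to $\mathfrak H$, and $\int\tr(P\dot F_V)\dif\xi=\ip{P,P_V^\infty}_{\mathfrak H}$. Let $P_V^\Delta$ be its orthogonal projection onto the closure $\overline{\cP}_\Delta$. Then $I_\Delta(V)=\|P_V^\Delta\|^2$.

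If $P_V^\Delta=0$, then $\int e^{\mi\xi\tau}\dot F_V\dif\xi=0$ for $|\tau|\le\Delta$. By \eqref{SL}, $\dot\Sigma=\dot L=0$, so $V=0$. Thus $I_\Delta$ is positive definite. Define $V_*$ by $\ell(V)=\ip{P_{V_*}^\Delta,P_V^\Delta}_{\mathfrak H}$ for all $V$. The maximum in the proposition equals $\|P_{V_*}^\Delta\|^2$.

\emph{Upper bound.} The continuous map $P\mapsto(V\mapsto\ip{P,P_V^\Delta}_{\mathfrak H})$ sends $\overline{\cP}_\Delta$ onto the finite-dimensional dual of $\Alg$. Hence it sends $\cP_\Delta$ onto it too, and $P_{V_*}^\Delta$ can be approximated by elements of $\cP_\Delta$ whose image is exactly $\ell$. Complete $\ell_1=\ell$ to a basis $(\ell_j)$ of the dual. Choose preimages $P_j\in\cP_\Delta$, with $P_1$ close to $P_{V_*}^\Delta$, and choose $q$ so that $\ell_j(q)$ has symbol $P_j$. Then $Dm(M)$ is the identity. Lemma~\ref{moment}, with $K$ a small ball, bounds $\cR_\Delta(\ell)$ and $\cV_\Delta(\ell)$ by $\|P_1\|^2$.

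\emph{The least favourable family.} Fix $V\ne0$. Lemma~\ref{band} with the weight $(1+|\xi|)^{-2-4H}$ gives
\begin{equation}\label{growth}
|P(\xi)|\le C_\Delta\|P\|(1+|\xi|)^{1+2H}
\end{equation}
on $\cP_\Delta$, and hence on its closure. So $D=4\pi FP_V^\Delta F$ satisfies $|D|\le Cf$. By the definition of the projection, $\int\tr(P(D-\dot F_V))\dif\xi=0$ for all $P\in\cP_\Delta$. In other words, the Fourier transform of $D-\dot F_V$ vanishes on $[-\Delta,\Delta]$. Put
\[
F^\eps=F_{M+\eps V}+\eps(D-\dot F_V).
\]
Then $(1-C|\eps|)F\le F^\eps\le(1+C|\eps|)F$, and $(M+\eps V,F^\eps)\in\mathfrak M(\Delta,\delta)$ for small $|\eps|$. By \eqref{bounds} and the properties of $\theta_T$,
\begin{equation}\label{lf}
|\partial_\eps F^\eps-D|\le\frac{C|\eps|f}{(1+|\xi|)^{2}},\qquad\limsup_{T\to\infty}\frac{J_{T+\Delta}(D)}T\le\|P_V^\Delta\|^2=I_\Delta(V).
\end{equation}

\emph{Lower bound for $\cR_\Delta$.} Observe the process at finitely many times in $[0,T+\Delta]$. This is a smooth Gaussian family in $\eps$, with Fisher information $\frac12\tr[(\mathsf C_{F^\eps}^{-1}\mathsf C_{\partial_\eps F^\eps})^2]$. For $|\eps|\le\eps_0$, Lemma~\ref{fisher} and \eqref{lf} bound it by
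\[
(1-C\eps_0)^{-2}J_{T+\Delta}(\partial_\eps F^\eps)\le T\big(I_\Delta(V)+C\eps_0+o(1)\big),
\]
uniformly in the observation times. Take a prior supported in $(-\eps_0,\eps_0)$ with finite Fisher information $j_0$. By the van Trees inequality \citep{gl}, the Bayes risk for $\ell(M+\eps V)$ is at least
\[
\frac{\ell(V)^2}{T(I_\Delta(V)+C\eps_0+o(1))+j_0}.
\]
Let the observation times increase to a dense set. The posterior means converge in $L^2$, so the same bound holds when the whole path is observed. Letting $T\to\infty$ and then $\eps_0\to0$ gives $\cR_\Delta(\ell)\ge\ell(V)^2/I_\Delta(V)$.

\emph{Lower bound for $\cV_\Delta$.} For finitely many observation times, let $\mu_j=O(\eps)$ be the eigenvalues of $\mathsf C_F^{-1}\mathsf C_{F^\eps-F}$. The $\chi^2$-divergence of the law at $\eps$ from the law at $0$ is
\[
\prod_j(1-\mu_j^2)^{-1/2}-1\le\exp\Big(\frac{J_{T+\Delta}(F^\eps-F)}{1-C\eps^2}\Big)-1=\eps^2J_{T+\Delta}(D)+o(\eps^2),
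\]
for fixed $T$. The likelihood ratios form an $L^2$-bounded martingale, so this bound also holds for the whole path. Let $\varphi$ be as in the definition of $\cV_\Delta$. Then $\E_{F^\eps}\varphi=\E_{M+\eps V}\varphi=\E_M\varphi+\eps\ell(V)+o(\eps)$. The Cauchy--Schwarz inequality, followed by $\eps\to0$, gives
\[
T^2\ell(V)^2\le J_{T+\Delta}(D)\,\Var_M\int_0^T\varphi(Y_{t+\cdot})\dif t.
\]
By \eqref{lf}, $\cV_\Delta(\ell)\ge\ell(V)^2/I_\Delta(V)$. \hfill$\Box$

\section{Statistical inference from short windows}\label{s4}

For $H<\frac14$ and $u\in L^2$ supported in $[-1,1]$, put
\begin{equation}\label{energy}
\cE(u)=\int|\hat u(x)|^2|x|^{-4H}\dif x,\qquad m_H=\frac{2\pi\Gamma(1-4H)}{\mathrm B(\frac12,1-2H)}.
\end{equation}
By Lemma~\ref{riesz}, $m_H$ is the least energy of a function of integral one. A direct computation shows that
\begin{equation}\label{rho}
\rho_H(\Delta)=4\pi c_H^2m_H\Delta^{4H-1}\quad(H<\tfrac14),\qquad\rho_H(\Delta)=8\pi c_H^2\log(1/\Delta)\quad(H=\tfrac14).
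\end{equation}

The main estimate bounds the information in the directions that leave the invariant law unchanged.

\begin{lemma}\label{key}
Let $H\le\frac14$, and let $V\in\Alg$ satisfy $\dot\Sigma=0$. Then $\limsup_{\Delta\to0}\rho_H(\Delta)I_\Delta(V)\le|\dot L|^2$.
\end{lemma}
\begin{proof}
Let $P\in\cP_\Delta$ with $\|P\|=1$. The function $p(x)=\Delta^{1/2+2H}P(x/\Delta)$ is the Fourier transform of a finite measure on $[-1,1]$. Fix $\eps\in(0,\frac12)$, and choose $\xi_\eps$ such that $F\ge(1-\eps)c_H|\xi|^{-1-2H}I$ for $|\xi|\ge\xi_\eps$. Then
\begin{equation}\label{pb}
\int_{|x|\ge\xi_\eps\Delta}|p(x)|^2|x|^{-2-4H}\dif x\le b_\eps^2:=\frac1{4\pi c_H^2(1-\eps)^2}.
\end{equation}
For small $\Delta$, Lemma~\ref{band} shows that $p$, $p'$ and $p''$ are bounded on $[-1,1]$ by a constant independent of $P$, $\Delta$ and $\eps$.

Let $p_2(x)=p(x)-p(0)-xp'(0)$. Then $\int|p_2(x)||x|^{-2-2H}\dif x\le C$. For $|x|\le1$ this follows from Taylor's formula, and for $|x|>1$ from \eqref{pb} and the Cauchy--Schwarz inequality. Since $|\dot F_V|\le C|\xi|^{-2-2H}$, formula \eqref{SL} gives
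\[
\int\tr\big(p(\Delta\xi)\dot F_V\big)\dif\xi=\tr(p(0)\dot\Sigma)-\mi\Delta\tr(p'(0)\dot L)+O(\Delta^{1+2H}).
\]
The first term vanishes. Therefore
\begin{equation}\label{num}
\Big|\int\tr(P\dot F_V)\dif\xi\Big|\le\Delta^{1/2-2H}\big(|p'(0)|\,|\dot L|+C\Delta^{2H}\big).
\end{equation}

It remains to bound $p'(0)$. The function $p_1(x)=(p(x)-p(-x))/(2x)$ is the Fourier transform of a bounded function supported in $[-1,1]$. It satisfies $p_1(0)=p'(0)$ and $|p_1(x)-p_1(0)|\le C|x|$ on $[-1,1]$. By \eqref{pb},
\[
\int_{|x|\ge\xi_\eps\Delta}|p_1(x)|^2|x|^{-4H}\dif x\le b_\eps^2.
\]
If $H<\frac14$, the omitted interval contributes $O((\xi_\eps\Delta)^{1-4H})$. Lemma~\ref{riesz}, applied to each entry, gives $m_H|p'(0)|^2\le b_\eps^2+o(1)$. If $H=\frac14$, the triangle inequality in $L^2(|x|^{-1}\mathrm dx)$ on $\{\xi_\eps\Delta\le|x|\le\eps\}$ gives
\[
|p'(0)|\sqrt{2\log\big(\eps/(\xi_\eps\Delta)\big)}\le b_\eps+C\eps.
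\]
Insert these bounds into \eqref{num}, use \eqref{rho}, and let first $\Delta$ and then $\eps$ tend to $0$.
\end{proof}

We turn to the smoothed area. Let $q_\Delta$ be the orthogonal projection onto $\Alg$ of
\[
y_0y_0^\top-\int_0^\Delta w_\Delta'(\tau)\big(y_\tau y_0^\top-y_0y_\tau^\top\big)\dif\tau.
\]
Let $U'\in\Alg$ have symmetric part $S'$ and antisymmetric part $A'$. The statistic $\ip{U',q_\Delta}$ is quadratic, with $\nu=\frac12S'\delta_0+A'w_\Delta'(\tau)\dif\tau$. Its kernel is $S'+k_\Delta A'$, where
\begin{equation}\label{kD}
k_\Delta(\xi,\xi')=\int_0^\Delta w_\Delta'(\tau)\big(e^{\mi\xi'\tau}-e^{-\mi\xi\tau}\big)\dif\tau,\qquad k_\Delta(\xi,\xi)=-\mi\xi\hat w(\Delta\xi).
\end{equation}
The mean of $q_\Delta$ is $\Psi_\Delta(N)=\Sigma(N)-\int\xi\hat w(\Delta\xi)\IM F_N\dif\xi$.

\begin{lemma}\label{upper}
Let $H\in(0,\frac12)$ and let $K$ be as in Theorem~\ref{est}. For small $\Delta$, Lemma~\ref{moment} applies to $q_\Delta$ and $K$. Denote the resulting variance by $\sigma_\Delta^2(\ell)$. If $H>\frac14$ or $A=0$, then $\sigma_\Delta^2(\ell)\to\sigma^2(\ell)$ as $\Delta\to0$. If $H\le\frac14$, then
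\[
\frac{\sigma_\Delta^2(\ell)}{\rho_H(\Delta)}\to\begin{cases}|A|^2\,\cE(w)/m_H,&H<\frac14,\\|A|^2,&H=\frac14.\end{cases}
\]
\end{lemma}
\begin{proof}
By \eqref{bounds} and dominated convergence, $\Psi_\Delta\to\Psi$ in $C^1$ on compact sets. So $D\Psi_\Delta(M)$ is invertible for small $\Delta$. Suppose that $\Psi_{\Delta_n}(N_n)=\Psi_{\Delta_n}(N_n')$ with $N_n\ne N_n'$ in $K$ and $\Delta_n\to0$. Along a subsequence, both sequences converge to the same point, because $\Psi$ is injective. A limit point of $(N_n-N_n')/|N_n-N_n'|$ is then a null vector of $D\Psi$, which is impossible. Hence $\Psi_\Delta$ is injective on $K$ for small $\Delta$.

Define $U_\Delta=S_\Delta+A_\Delta$ by \eqref{SA} with $\Psi_\Delta$ in place of $\Psi$. Then $U_\Delta\to U$ and
\[
\sigma_\Delta^2(\ell)=\|S_\Delta-\mi\xi\hat w(\Delta\xi)A_\Delta\|^2.
\]
If $A=0$, then $U_\Delta=S$. If $H>\frac14$, then $\xi f\in L^2$ and dominated convergence applies. If $H\le\frac14$, then $\|S_\Delta\|$ is bounded, while \eqref{bounds} gives
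\[
\|\mi\xi\hat w(\Delta\xi)A_\Delta\|^2=4\pi c_H^2|A_\Delta|^2\int_{|\xi|>1}\hat w(\Delta\xi)^2|\xi|^{-4H}\dif\xi+O(1).
\]
The integral equals $\Delta^{4H-1}\cE(w)+O(1)$ for $H<\frac14$, and $2\log(1/\Delta)+O(1)$ for $H=\frac14$. Now use \eqref{rho}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}:}
The first assertion is contained in Proposition~\ref{dual}. The upper bounds in (i) and (ii) follow from $\cR_\Delta(\ell)\le\sigma_\Delta^2(\ell)$ and Lemma~\ref{upper}, because $\inf_w\cE(w)=m_H$ by Lemma~\ref{riesz}. We prove the lower bounds, and then (iii).

(i) We may assume $A\neq0$. Choose $V$ with $D\Psi(M)V=A$. Then $\dot\Sigma=0$, $\dot L=A$ and $\ell(V)=|A|^2$. Proposition~\ref{dual} gives $\cR_\Delta(\ell)\ge|A|^4/I_\Delta(V)$, and Lemma~\ref{key} completes the proof.

(ii) By \eqref{growth}, every element of $\overline{\cP}_\Delta$ is a tempered function with spectrum in $[-\Delta,\Delta]$. So $\cP_0:=\bigcap_{\Delta>0}\overline{\cP}_\Delta$ consists of polynomials, as in the description of germ fields by \cite{lm}. A polynomial of degree $j$ lies in $\mathfrak H$ only if $2j<1+4H$. Hence the elements of $\cP_0$ have the form $S'-\mi\xi A'$, with $S'$ real symmetric and $A'$ real antisymmetric, and $A'=0$ if $H\le\frac14$.

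Put $P_U=S-\mi\xi A\in\mathfrak H$ and $D=4\pi FP_UF$, which takes values in $\Alg+\mi\Alg$. Choose $V\in\Alg$ with $\dot\Sigma=\int D\dif\xi$ and, if $H>\frac14$, with $\dot L=\int\mi\xi D\dif\xi$. By \eqref{SL},
\[
\ip{P,P_V^\infty}_{\mathfrak H}=\ip{P,P_U}_{\mathfrak H}\quad\text{for every polynomial }P\in\mathfrak H.
\]
Taking $P=P_U$ gives $\ell(V)=\|P_U\|^2$. As $\Delta\to0$, $P_V^\Delta$ converges to the projection of $P_V^\infty$ onto $\cP_0$, which equals the projection of $P_U$. So $\lim_{\Delta\to0}I_\Delta(V)\le\|P_U\|^2$. Proposition~\ref{dual} gives $\liminf_{\Delta\to0}\cR_\Delta(\ell)\ge\|P_U\|^2=\sigma^2(\ell)$.

(iii) If $P\in\mathfrak H$ is orthogonal to every $\cP_\Delta$, then the integrable function $FPF$ has zero Fourier transform, so $P=0$. Hence, by \eqref{Fdot}, $I_\Delta(V)$ increases to $\|P_V^\infty\|^2=\frac1{4\pi}\int|E_V|^2\dif\xi$. This quantity does not involve $H$. \hfill$\Box$

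\medskip\noindent\textbf{Proof of Theorem~\ref{est}:}
Part (ii) follows from Lemmas~\ref{moment}, \ref{upper} and~\ref{riesz} and Theorem~\ref{main}(i). Indeed, $\Psi_\Delta$ takes values in $\Alg$, so projecting the statistic onto $\Alg$ does not change the minimizer.

For (i), choose $\eps\in(0,1)$ so small that $g=(1+|\xi|)^{2\eps}f$ satisfies $(1+|\xi|)^\eps g\in L^1$ and $\xi g\in L^2$. This is possible because $H>\frac14$. Consider a quadratic statistic whose kernel is bounded by $|\xi+\xi'|(1+|\xi|)^\eps(1+|\xi'|)^\eps$. Since $(\xi+\xi')^2\le(\xi-\xi')^2+4|\xi\xi'|$, its variance \eqref{var} under $F$ is at most
\begin{equation}\label{areavar}
C\iint\min\big(T^2,|\xi-\xi'|^{-2}\big)\big((\xi-\xi')^2+|\xi\xi'|\big)g(\xi)g(\xi')\dif\xi\dif\xi'\le C(T^\eps+T).
\end{equation}
We used $\min(z^2,1)\le|z|^\eps$ for the first term and Young's inequality for the second.

We have $e^{\mi\xi'\tau}-e^{-\mi\xi\tau}=2\mi e^{\mi(\xi'-\xi)\tau/2}\sin((\xi+\xi')\tau/2)$ and $\int_0^\Delta\tau w_\Delta'(\tau)\dif\tau=-\frac12$. So \eqref{kD} gives
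\[
\big|k_\Delta(\xi,\xi')+\tfrac\mi2(\xi+\xi')\big|\le C|\xi+\xi'|\min\big(1,\Delta(|\xi|+|\xi'|)\big).
\]
By \eqref{areavar}, for $\Delta'\le\Delta\le1$ and for each matrix entry,
\begin{equation}\label{cauchy}
\Var\Lambda_T^\Delta\le C(T^\eps+T),\qquad\Var(\Lambda_T^\Delta-\Lambda_T^{\Delta'})\le C\Delta^{2\eps}(T^\eps+T).
\end{equation}
Also $\E_M\Lambda_T^\Delta\to TL(M)$. Hence $\Lambda_T$ exists almost surely and in $L^2$, and it is additive under time shifts. By hypercontractivity and Kolmogorov's criterion, it has a continuous version with $\E\sup_{t\le1}|\Lambda_t|<\infty$. The ergodic theorem gives $\hat\Sigma_T\to\Sigma(M)$ and $\Lambda_T/T\to L(M)$ almost surely. So \eqref{contrast} converges to $\mathcal C$ uniformly on $K$, and $\hat M_T\to M$ by Proposition~\ref{coord}.

Let $\tilde\Sigma$ and $\tilde L$ be the projections of $\hat\Sigma_T$ and $\Lambda_T/T$ onto $\Alg$. This projection commutes with transposition and with multiplication by elements of $\Alg$. When $N=\hat M_T$ is interior to $K$, it is a critical point, so $N\tilde\Sigma+\tilde L=\kappa(N^\top)^\alpha$. Subtract \eqref{ident} at $N$ and take the symmetric part. This gives
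\[
N(\tilde\Sigma-\Sigma(N))+(\tilde\Sigma-\Sigma(N))N^\top=0.
\]
Thus $\tilde\Sigma=\Sigma(N)$, and then $\tilde L=L(N)$. That is, $\Psi(\hat M_T)=\tilde\Sigma+\tilde L$.

For $U'=S'+A'\in\Alg$, apply Lemma~\ref{clt} to $\ip{U',q_\Delta}$ and let $\Delta\to0$. By \eqref{cauchy}, the approximation of the centered and normalized statistic is uniform in $T\ge1$. Hence $\sqrt T\ip{U',\tilde\Sigma+\tilde L-\Psi(M)}$ converges in law to $\mathcal N(0,\|S'-\mi\xi A'\|^2)$. The delta method and \eqref{SA} finish the proof. \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary~\ref{complex}:}
In $\Alg=\C$, transposition is conjugation and $\ip{z,z'}=2\RE(z\bar z')$. Write $\Sigma=s$ and $L=\mi a$ with $s,a$ real. Then \eqref{ident} reads $\gamma s+\mi a=\kappa\bar\gamma^\alpha$, and its real part gives the stated value of $s$. With $\vartheta=\arg\gamma$, we have $s/|\beta|=\cos(\alpha\vartheta)/(\alpha\cos\vartheta)>1$. Differentiating with respect to $a$ at fixed $s$ gives $s\,\partial_a\gamma-\beta\,\partial_a\bar\gamma=-\mi$, so
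\[
\partial_a\gamma=\partial_a\lambda-\mi\,\partial_a\omega=-\mi\,\frac{s-\beta}{s^2-|\beta|^2}.
\]
In \eqref{SA} we have $A=\frac\mi2\partial_a\ell$, whose squared Frobenius norm is $\frac12(\partial_a\ell)^2$. Apply Theorem~\ref{main}, and note that $\IM\beta=0$ exactly when $\omega=0$. \hfill$\Box$

\section{Additive functionals of nonlinear equations with Hurst parameter $H\in(0,\frac14]$}\label{s5}

We first compare a stationary solution with the reference process.

\begin{lemma}\label{girs}
Let $X$ be a stationary solution of \eqref{sde}. On every interval $[0,T]$, its law is absolutely continuous with respect to that of $X^v$. If $\tau$ is small and $v$ is large, there is a constant $C$ such that, for all Borel $\Phi$ on $C([0,\tau];\R^d)$,
\[
\E|\Phi(X_{\tau+\cdot})|\le C\,\|\Phi(X^v_{\tau+\cdot})\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Add to the filtration, at time $0$, an independent standard normal vector $\eta$. Put
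\[
\Xi=X_0+\tau\eta,\qquad h_t=b(X_t)-\eta\mathbf 1_{[0,\tau]}(t),\qquad\tilde B_t=B_t+\int_0^th_s\dif s.
\]
Then $X_t=\Xi+\tilde B_t$ for $t\ge\tau$. By the semigroup property of fractional integrals, $\tilde B$ is obtained from the formula for $B$ by replacing $\mathrm dW_t$ with $\mathrm dW_t+u_t\dif t$ for $t>0$. Here $u_t=c\int_0^t(t-s)^{-1/2-H}h_s\dif s$ for a suitable constant $c$. Young's inequality gives
\[
\int_0^{2\tau}|u_t|^2\dif t\le C\tau^{1-2H}\int_0^{2\tau}|h_t|^2\dif t.
\]
By Jensen's inequality, stationarity and the tail assumption, $\E\exp(10\int_0^{2\tau}|u_t|^2\dif t)<\infty$ for small $\tau$. With $n_v$ the density of $\mathcal N(0,vI)$, put
\[
\varrho_1=\frac{n_v(\Xi)}{n_{\tau^2}(\Xi-X_0)},\qquad\varrho_2=\exp\Big(-\int_0^{2\tau}u_t\cdot\mathrm dW_t-\frac12\int_0^{2\tau}|u_t|^2\dif t\Big).
\]
Weighting by $\varrho_1$ preserves the law of $(X,W)$ and makes $\Xi$ an independent $\mathcal N(0,vI)$ vector. By Girsanov's theorem, after weighting by $\varrho_1\varrho_2$ the process $\Xi+\tilde B$ has the law of $X^v$ on $[0,2\tau]$. The Cauchy--Schwarz inequality gives the required bound with $C^2=\E[(\varrho_1\varrho_2)^{-1}]$.

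This constant is finite. Indeed, $\varrho_1^{-2}$ is at most a constant times $e^{|\Xi|^2/v}$, which is integrable for large $v$. Moreover, $(\E\varrho_2^{-2})^2\le\E\exp(10\int_0^{2\tau}|u_t|^2\dif t)$.

For a general horizon, stop $u$ when $\int_0^t|u_s|^2\dif s$ reaches $n$, repeat the change of measure, and let $n\to\infty$. This shows that the law of $X_{\tau+\cdot}$ on $[0,T]$ is absolutely continuous with respect to that of $X^v_{\tau+\cdot}$. The former is the law of $X$. The latter is equivalent to the law of $X^v$, since the starting point has a positive density given the increments.
\end{proof}

The next proof reads locality off the supports of Wiener chaos kernels. This device goes back to \cite{dk}, and \cite{cf} use a chaos argument for rough path lifts.

\medskip\noindent\textbf{Proof of Theorem~\ref{nonlin}:}
(i) Only one inclusion needs proof, and we may assume that $J$ has positive length. Let $\varpi(\xi)=(1+|\xi|)^{-1-2H}$. For a finitely supported $\R^d$-valued measure $\nu$ on $J$,
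\[
\E\Big|\int X_t^v\cdot\nu(\mathrm dt)\Big|^2=v|\hat\nu(0)|^2+c_H\int|\hat\nu(\xi)-\hat\nu(0)|^2|\xi|^{-1-2H}\dif\xi.
\]
By Lemma~\ref{band}, this is bounded above and below by constant multiples of $\int|\hat\nu|^2\varpi\dif\xi$. The $n$th Wiener chaos of $X^v|_J$ is the $n$th symmetric tensor power of the first (see \cite{janson}). It therefore embeds, with equivalent norm, in the space $\mathcal S_n$ of $(\R^d)^{\otimes n}$-valued distributions $k$ on $\R^n$ with
\[
\int|\hat k(\xi)|^2\prod_{j=1}^n\varpi(\xi_j)\dif\xi<\infty.
\]
Under this embedding, a Wick product of coordinates at times $t_1,\dots,t_n$ becomes a symmetrized point mass at $(t_1,\dots,t_n)$. The $n$th kernel of a square-integrable function of $X^v|_I$ is thus supported in $I^n$.

Take an element of $\bigcap_\Delta\mathcal L_\Delta$, and let $k$ be its $n$th kernel. For every $\Delta$, $k$ is supported in $\{t\in J^n:\max|t_i-t_j|\le\Delta\}$. So it is supported on the diagonal of $J^n$. A compactly supported distribution carried by a linear subspace is a finite sum of transversal derivatives of distributions on that subspace \citep[Theorem 2.3.5]{horm}. Hence, for $j<n$, the function $x\mapsto\hat k(\xi+x(e_j-e_n))$ is a polynomial.

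By Fubini's theorem, for almost every $\xi$ this polynomial is square-integrable against $\varpi(\xi_j+x)\varpi(\xi_n-x)$. That weight is of order $|x|^{-2-4H}$. Since $H\le\frac14$, the polynomial is constant. As $\hat k$ is smooth, it follows that $\hat k(\xi)=\hat g(\xi_1+\dots+\xi_n)$ for a distribution $g$ supported in $J$.

Contract $k$ slightly towards the centre of $J^n$, and then mollify it along the diagonal. Both operations converge strongly to the identity in $\mathcal S_n$. So $k$ is a limit of kernels $\int_J\tilde g(t)\delta_{(t,\dots,t)}\dif t$ with smooth $\tilde g$. The map $t\mapsto\delta_{(t,\dots,t)}$ is continuous for the norm of $\mathcal S_n$, so these kernels are limits of Riemann sums. A Riemann sum is the kernel of a sum of polynomials, each in a single $X_t^v$. Summing over $n$ proves (i).

(ii) Let $\tau$ be small and $v$ large, so that Lemma~\ref{girs} holds for both $X$ and $X'$. By additivity, for every $n$,
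\[
\Phi_\tau(X^v_{\tau+\cdot})=\sum_{j=0}^{n-1}\Phi_{\tau/n}(X^v_{\tau+j\tau/n+\cdot}).
\]
Each term is a difference of two variables $\Phi_s(X^v)$, so it is square-integrable. By (i) with $J=[\tau,2\tau]$, the left side is an $L^2$ limit of sums $\sum_jg_j(X^v_{t_j})$. By Lemma~\ref{girs}, the same sums evaluated at $X$ converge in $L^1$ to $\Phi_\tau(X_{\tau+\cdot})$, and likewise for $X'$. The means of the sums depend only on the common marginal law. Hence $\E\Phi_\tau(X)=\E\Phi_\tau(X')$ for all small $\tau$.

By absolute continuity, $\Phi$ is additive along $X$ and $X'$. Writing $t=n\tau$ and using stationarity gives the claim for every $t$. \hfill$\Box$

\section{Appendix}

The first lemma is a weighted inequality of Plancherel--P\'olya type.

\begin{lemma}\label{band}
Let $a,m>0$. There are $r,C>0$, depending only on $a$ and $m$, with the following property. Let $\varpi>0$ be integrable with $\varpi(x)\le\varpi(y)(1+|x-y|)^m$. Let $u$ be the Fourier transform of a finite vector-valued measure on $[-a,a]$. Then
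\[
\max_{0\le j\le2}\sup_x|u^{(j)}(x)|^2\varpi(x)+\int|u|^2\varpi\dif x\le C\int_{|x|>r}|u|^2\varpi\dif x.
\]
\end{lemma}
\begin{proof}
We have $u=u*\chi$ for a Schwartz function $\chi$ that depends only on $a$. Hence
\[
|u^{(j)}(x)|^2\varpi(x)\le\|\chi^{(j)}\|_{L^1}\int|u(y)|^2\varpi(y)(1+|x-y|)^m|\chi^{(j)}(x-y)|\dif y\le C_0\int|u|^2\varpi\dif y.
\]
Take $r=1/(4C_0)$. By the case $j=0$, the interval $[-r,r]$ carries at most half of the last integral.
\end{proof}

The second lemma is a one-sided estimate for a Christoffel function. See \cite{mnt} for the classical theory on the circle.

\begin{lemma}\label{chris}
For $T\ge1$, let $\theta_T(\xi)$ be the least number such that
\[
u(\xi)^*F(\xi)u(\xi)\le\frac T{2\pi}\theta_T(\xi)\int u^*Fu
\]
for all finite sums $u(\xi)=\sum_ka_ke^{-\mi\xi t_k}$ with $a_k\in\C^d$ and $t_k\in[0,T]$. Then $\sup_{T,\xi}\theta_T(\xi)<\infty$, and $\limsup_{T\to\infty}\theta_T(\xi)\le1$ for $\xi\ne0$.
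\end{lemma}
\begin{proof}
Let $f_T(\xi)=(|\xi|+1/T)^\alpha(1+|\xi|)^{-2}$. Apply Lemma~\ref{band} to $u(x/T)$, with $a=1$, $m=3$ and $\varpi(x)=f_T(x/T)$. Since $f_T\le Cf$ for $|\xi|>r/T$, we get
\begin{equation}\label{fT}
\frac1T\sup_\xi|u(\xi)|^2f_T(\xi)+\int|u|^2f_T\le C\int u^*Fu.
\end{equation}
This proves the uniform bound.

Fix $\xi_0\ne0$ and $\eps>0$. Let $\chi$ be the Fourier transform of a smooth probability density supported in $[0,1]$. The function $\tilde u(\xi)=F(\xi_0)^{1/2}u(\xi)\chi(\eps T(\xi-\xi_0))$ is the Fourier transform of an $L^2$ function supported in $[0,(1+\eps)T]$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
u(\xi_0)^*F(\xi_0)u(\xi_0)=|\tilde u(\xi_0)|^2\le\frac{(1+\eps)T}{2\pi}\int|\tilde u|^2.
\]
On a fixed neighbourhood of $\xi_0$ we have $F(\xi_0)\le(1+\eps)F(\xi)$, so $|\tilde u|^2\le(1+\eps)u^*Fu$ there. Outside it, $|\chi(\eps T(\xi-\xi_0))|^2/f_T(\xi)\to0$ uniformly, because $\chi$ decays rapidly and $1/f_T\le T^\alpha(1+|\xi|)^2$. By \eqref{fT}, $\limsup_T\theta_T(\xi_0)\le(1+\eps)^2$.
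\end{proof}

\begin{lemma}\label{riesz}
Let $H<\frac14$, and let $\cE$ and $m_H$ be as in \eqref{energy}. Every complex $u\in L^2$ supported in $[-1,1]$ satisfies $\cE(u)\ge m_H|\hat u(0)|^2$. The infimum of $\cE(w)$ over smooth even probability densities supported in $(-1,1)$ is $m_H$.
\end{lemma}
\begin{proof}
The sesquilinear form associated with $\cE$ is
\[
\cE(u_1,u_2)=2\Gamma(1-4H)\sin(2\pi H)\iint u_1(s)\overline{u_2(t)}\,|s-t|^{4H-1}\dif s\dif t.
\]
We use the identity of \cite{ps},
\[
\int_{-1}^1(1-t^2)^{-2H}|s-t|^{4H-1}\dif t=\frac\pi{\sin(2\pi H)},\qquad|s|\le1.
\]
The probability density $w_*(t)=(1-t^2)^{-2H}/\mathrm B(\frac12,1-2H)$ on $(-1,1)$ is in $L^2$, and the identity gives $\cE(u,w_*)=m_H\hat u(0)$. In particular $\cE(w_*)=m_H$, and the Cauchy--Schwarz inequality proves the first claim. Contracting $w_*$ by a factor $c<1$ multiplies its energy by $c^{4H-1}$. Convolution with a smooth even probability density does not increase the energy. This proves the second claim.
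\end{proof}

\end{document}
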